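# Line Packings and the Limits of Multitask Coactive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask how much expert effort multitask coactive learning must consume. In the model of Goetschalckx, Fern and Tadepalli, $M$ experts correct a learner's solutions. Their preferences are unit vectors in $\mathbb R^D$ with pairwise inner products at least $1-\delta$, and features have norm at most $R$. Suppose that $\delta<1$, solution sets are finite, and effort is counted in whole edits that each gain utility at least $\kappa$. We show that the optimal worst-case total effort has two sharp thresholds in $\lambda=4R^2\delta/\kappa^2$.

For $\lambda<1$ and large $M$ and $D$, the Perceptron that ignores identifiers is exactly optimal among deterministic learners. For $\lambda\ge2$, the effort is linear in $M$. In between, it stays bounded as $M$ grows, and its limit is the number of lines that can be packed with pairwise cosines at most $\lambda-1$. This holds up to one dimension, an arbitrarily small slack in the cosine, and a factor polynomial in $D$, $R/\kappa$ and the inverse slack. The upper bound uses an inefficient learner that inspects the problem first. Every learner that fixes a weight vector before seeing the problem, including the balanced Perceptron, pays linearly in $M$ as soon as $\lambda>D/(D-1)$.

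## 1 Introduction

A coactive learner [Shivaswamy and Joachims, 2012] proposes solutions and learns from the way an expert repairs them. Goetschalckx *et al.* [2015] extended the framework to many experts, any two of whom have similar preferences. Their `global` Perceptron pools all feedback, and its bound on the average cost does not tend to zero. Their `individual` and `balanced` Perceptrons converge, with bounds that grow with the number of experts.

Consider a route planner with a very large number of users, who edit a route only when the gain is worth the trouble. If they are similar enough, one set of weights keeps all of them content. If they are different enough, two of them want opposite things, and any newcomer may have to edit. There is also a third possibility: every trip has a route that nobody would edit, but no single set of weights finds these routes. The planner could then eventually serve new users for free, and the question is how many edits it needs to get there.

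The main contribution of this paper is a lower bound for this question, with an upper bound showing that it is nearly tight. Let $\gamma=\kappa/(2R)$ and $\lambda=\delta/\gamma^2$, with $\gamma,\delta<1$. Let $A(D,\rho)$ be the largest number of unit vectors in $\mathbb R^D$ whose pairwise inner products are at most $\rho$ in absolute value. With integer edit costs and finite solution sets, the best worst-case total cost $V$ of a deterministic learner is as follows.

| Similarity | Optimal total cost $V$ |
|---|---|
| $\lambda<1$ | exactly $1+\lfloor(1-\gamma^2)/(\gamma-\sqrt\delta)^2\rfloor$, once $M$ and $D$ are at least this large |
| $1\le\lambda<2$ | at least $\min\{M,A(D-1,\lambda-1)\}$, and at most $A(D,\lambda-1+\eta)\cdot\tilde O(D^2/(\gamma\eta)^2)$ for any $0<\eta<2-\lambda$ |
| $\lambda\ge2$ | linear in $M$; for integer $\lambda$ and fixed $D\ge2^{\lambda-1}$, it is $(\lambda-1+o(1))M$ |

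Randomization lowers these lower bounds by at most a factor of two. For $1<\lambda<2$, the dependence on $M$ can therefore be removed, but only at a price exponential in $D$. When $\lambda>D/(D-1)$, no Perceptron of the kind above can remove it at any price.

We also treat real-valued costs. For deterministic learners over $T\le M$ rounds, the same packing numbers govern how quickly the average cost can fall.

## 2 Related Work

The closest work is [Goetschalckx *et al.*, 2015], which introduced the model and gave upper bounds only. Integer edit costs come from [Goetschalckx *et al.*, 2014], where the total cost of a single expert is shown to be finite. Raman and Joachims [2013] studied several users without identifiers.

For one expert who returns optimal solutions, the minimax regret is now known to be $\Theta(\sqrt{\min\{T,D\}})$ [Sakaue, 2026; Gupta *et al.*, 2026; Zhou, 2026]. It is attained by learners that commit to a weight vector before seeing the problem. We show that with many experts this commitment can cost an unbounded factor.

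Outside coactive learning, Cavallanti *et al.* [2010] analyzed multitask Perceptrons, and our bound for `balanced` is their argument. Cesa-Bianchi *et al.* [2022] proved matching regret bounds of order $\sqrt{(1+\sigma^2(M-1))T}$ for tasks of variance $\sigma^2$. Bounds in terms of variance cannot detect the middle regime, which exists because $\delta$ constrains every pair of experts. A different packing number appears in the mistake bounds of Daniely *et al.* [2025] for neural networks.

Several of our tools are borrowed:

- The gap between the radius and the diameter of a set is the subject of Jung's theorem [Jung, 1901].
- Our main lower bound combines the fresh-sign argument of Shivaswamy and Joachims [2012] with nearly orthogonal antipodal pairs, which Agarwal and Sharathkumar [2015] used to bound the memory needed to estimate a diameter.
- Lemma 3 adapts the idea of halving the number of shattered sets from Alon *et al.* [2021].
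- Lemma 2 is the usual analysis of exponential weights [Freund and Schapire, 1997].

## 3 Problem Statement and Notation

Each problem $x$ has finitely many solutions $y$, with features $\phi(x,y)\in\mathbb R^D$ of norm at most $R$. The experts have unit vectors $u_1,\dots,u_M$ with $u_i\cdot u_j\ge1-\delta$, or equivalently $\|u_i-u_j\|\le\sqrt{2\delta}$. Throughout, $D\ge2$, $0\le\delta<1$, $0<\gamma=\kappa/(2R)<1$ and $\lambda=\delta/\gamma^2$.

In round $t$ the learner sees an index $a(t)$ and a problem $x_t$, including the features of its solutions, and proposes $y_t$. The expert either accepts at cost $C_t=0$ or makes a *correction* $y_t'$ at cost $C_t\ge0$. We use the normalized difference $\Delta_t=(\phi(x_t,y'_t)-\phi(x_t,y_t))/(2R)$. A correction must satisfy

$$u_{a(t)}\cdot\Delta_t\ge\gamma C_t,\qquad\text{where }\|\Delta_t\|\le1.\tag{1}$$

We write $E$ for the total cost and $N$ for the number of corrections up to a given round. Our learners never observe $C_t$. There are two cost models.

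- **Real costs.** Nothing further is assumed, as in the theorems of [Goetschalckx *et al.*, 2015]. Let $W(T)$ be the optimal worst-case average cost of a deterministic learner over $T$ rounds.
- **Edit costs.** Every correction has a positive integer cost, as in that paper's experiments, so $N\le E$. Let $V=V(M,D)$ be the optimal worst-case total cost of a deterministic learner over an unlimited number of rounds.

The worst case is over experts, indices, problems and responses. The learner may know all the numerical parameters.

The MCL algorithm of Goetschalckx *et al.* [2015] keeps the sum $w_i$ of the differences from expert $i$ and the sum $w_G$ of all differences. It proposes $\texttt{solve}(x_t,\alpha w_{a(t)}+\beta w_G)$, where $\texttt{solve}(x,w)$ maximizes $w\cdot\phi(x,y)$. The cases $(\alpha,\beta)=(0,1),(1,0),(1,1)$ are `global`, `individual` and `balanced`.

**Queries.** For a unit vector $z$, the *query* $z$ is a problem with two solutions, whose features are $\pm Rz$. An expert with $|u\cdot z|=g>0$ who is offered the worse one may correct it at cost $g/\gamma$, or at edit cost 1 if $g\ge\gamma$.

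In the lower bounds of Theorems 1, 2, 4 and 6, the right answer to each query is a new sign that can be chosen freely. A deterministic learner is therefore wrong on every query for some choice of signs. Under random signs, any learner is wrong on half of the queries in expectation. For total cost, the latter also holds when indices are drawn independently from a distribution of full support, since an expert with no queries left can pose a problem with one solution. Experts that a construction does not use are copies of $u_1$.

**Line packings.** Determining $A(D,\rho)$ is the classical problem of packing lines [Conway *et al.*, 1996]. We allow repeated vectors, so $A(D,1)=\infty$. For $0\le\rho<1$, the standard covering and volume bounds and the bound of Welch [1974] give

$$(1-\rho^2)^{-(D-1)/2}\le A(D,\rho)\le\Big(1+\sqrt{2/(1-\rho)}\Big)^{D},\qquad A\big(D,1/\sqrt{2D}\big)\le2D.\tag{2}$$

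We also use the standard fact that, for $0<\epsilon\le1$, the unit sphere contains an $\epsilon$-net of at most $(3/\epsilon)^D$ points.

## 4 Score-based Learner

In this section we construct the learner that will match our lower bounds. A Perceptron can guarantee that every correction has $w\cdot\Delta_t\le0$. We first identify nonlinear functions for which the same guarantee is available.

### 4.1 Acyclic Scores

A *score* is a real function $\Psi$ on the unit ball. It is *acyclic* if

$$\sum_{j=1}^k\Psi(q_{j+1}-q_j)\le0$$

for all $k\ge1$ and all points $q_1,\dots,q_k$ of norm at most $1/2$, with indices taken modulo $k$. Linear scores are acyclic, and so are convex combinations of acyclic scores. A solution $y$ is *unbeaten* under $\Psi$ if $\Psi\big((\phi(x,y')-\phi(x,y))/(2R)\big)\le0$ for all $y'$.

**Lemma 1.** *Under an acyclic score, every problem has an unbeaten solution. For every finite nonempty set $K\subset\mathbb R^D$, the following score is acyclic:*

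$$\Psi_K(\Delta)=\max_{v\in K}v\cdot\Delta-\tfrac12\operatorname{diam}K.$$

*Proof.* If every solution were beaten, repeatedly moving to a solution that beats the current one would produce a cycle with positive total score.

For the second claim, any vectors $v_1,\dots,v_k$ satisfy

$$\sum_jv_j\cdot(q_{j+1}-q_j)=\sum_j(v_j-v_{j+1})\cdot q_{j+1}\le\frac12\sum_j\|v_j-v_{j+1}\|.\tag{3}$$

Take $v_j\in K$ to be a maximizer for $q_{j+1}-q_j$. □

Algorithm 1 combines the scores of finitely many hypotheses, starting from a prior $\pi$.

**Algorithm 1** Score-based Learner $(\pi,\epsilon)$

```
p ← π
loop
    receive a problem x and an index a(t)
    each hypothesis h proposes an acyclic score Ψ[h,t]
    propose a solution that is unbeaten under Σ_h p[h]·Ψ[h,t]
    if it is corrected, with difference Δ, then
        p[h] ← p[h]·exp(ε·Ψ[h,t](Δ)) for all h
        normalize p
    end if
end loop
```

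**Lemma 2.** *Suppose that all proposed scores take values in one interval of length $B$. Then every hypothesis $h$ satisfies*

$$\sum_{\text{corrections }t}\Psi_{h,t}(\Delta_t)\le\frac{\ln(1/\pi_h)}{\epsilon}+\frac{\epsilon B^2N}{8}.$$

*Proof.* At a correction, the $p$-average of $\Psi_{h,t}(\Delta_t)$ is at most 0. By Hoeffding's lemma, the total unnormalized weight is multiplied by at most $e^{\epsilon^2B^2/8}$. Hence $\pi_h\exp(\epsilon\sum_t\Psi_{h,t}(\Delta_t))\le e^{N\epsilon^2B^2/8}$. □

### 4.2 Containers

The hypotheses should be sets of small diameter, one of which contains all the experts. The next lemma shows that line packings control how many such sets are needed.

**Lemma 3.** *Let $Q\subset\mathbb R^D$ have $n\ge1$ points. Let $d>0$, $0\le\rho<1$ and $d'=d\sqrt{2/(1+\rho)}$. There is a family $\mathcal K(d,\rho)$ of nonempty subsets of $Q$, each of diameter at most $d'$, such that every subset of $Q$ of diameter at most $d$ lies in one of them, and*

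$$\ln|\mathcal K(d,\rho)|\le3A(D,\rho)\ln^2(n+1).$$

*As $d$ and $\rho$ vary, at most $n^4$ different families occur.*

*Proof.* Call a pair of points of $Q$ *far* if their distance exceeds $d'$. Let $\mathcal H$ be the family of subsets of $Q$ of diameter at most $d$. Since $d'>d$, no member of $\mathcal H$ contains a far pair.

A subfamily $\mathcal F\subseteq\mathcal H$ *shatters* a set of far pairs if, for every choice of one point from each pair, some member of $\mathcal F$ contains all the chosen points. Let $s(\mathcal F)$ be the number of sets that $\mathcal F$ shatters. A nonempty family shatters the empty set, so it has $s(\mathcal F)\ge1$.

First we bound the size of a shattered set. Write its pairs as $\{m_j\pm r_jz_j\}$, with $\|z_j\|=1$ and $r_j>d'/2$. Take two of them, $j$ and $k$, oriented so that $z_j\cdot z_k\ge0$. Each point of one pair is within distance $d$ of each point of the other. In particular, both vectors

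$$(m_j-m_k)\pm(r_jz_j+r_kz_k)$$

have norm at most $d$, and so does half their difference. Thus

$$d^2\ge\|r_jz_j+r_kz_k\|^2\ge\frac{d'^2}{2}(1+z_j\cdot z_k),$$

which gives $|z_j\cdot z_k|\le\rho$. A shattered set therefore has at most $A=A(D,\rho)$ pairs, and $s(\mathcal H)\le(1+\binom n2)^A\le n^{2A}$.

Next, let $\mathcal F_v$ consist of the members of $\mathcal F$ that contain $v$. For a far pair $e=\{v,v'\}$ we claim that

$$s(\mathcal F_v)+s(\mathcal F_{v'})\le s(\mathcal F).\tag{4}$$

Neither subfamily shatters a set containing $e$, because no member contains both $v$ and $v'$. A set $S$ shattered by either subfamily is shattered by $\mathcal F$. If $S$ is shattered by both, then $\mathcal F$ also shatters $S\cup\{e\}$. This proves (4). It follows that

$$K(\mathcal F)=\{v\in Q:\ s(\mathcal F_v)>s(\mathcal F)/2\}$$

contains no far pair, so its diameter is at most $d'$.

Now take a nonempty $U\in\mathcal H$ and start with $\mathcal F=\mathcal H$. While some $v\in U$ lies outside $K(\mathcal F)$, take the first such $v$ in a fixed order and replace $\mathcal F$ by $\mathcal F_v$. The set $U$ remains in $\mathcal F$, and each step at least halves $s(\mathcal F)$. After at most $2A\log_2n$ steps we have $U\subseteq K(\mathcal F)$.

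Let $\mathcal K(d,\rho)$ consist of the final sets obtained in this way. Each is determined by its sequence of chosen points, so

$$\ln|\mathcal K(d,\rho)|\le2A\log_2n\cdot\ln(n+1)\le3A\ln^2(n+1).$$

Finally, the construction depends only on which pairs are within distance $d$ and which are within distance $d'$. There are at most $1+\binom n2\le n^2$ possibilities for each. □

The learner **`container`**$(\epsilon)$, for $0<\epsilon\le1$, is the following instance of Algorithm 1. Let $Q$ be an $\epsilon$-net of the unit sphere with $n\le(3/\epsilon)^D$ points. The prior picks one of the distinct families $\mathcal K(d,\rho)$ uniformly, and then a member $K$ of that family uniformly. Hypothesis $K$ always proposes $\Psi_K$. This learner uses neither the identifiers nor the values of $M$, $T$ and $\delta$.

## 5 Average Cost Bounds

This section concerns real costs. The upper bounds hold for all $M$ and $T$. The lower bounds assume $T\le M$, so that every round may bring a new expert.

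### 5.1 `global`

We begin with short horizons, where the optimal cost can be found exactly. Define the increasing function

$$f(n)=\sqrt{\delta+(1-\delta)n}+\sqrt\delta\,(n-1).$$

**Theorem 1.** *The `global` algorithm satisfies $\gamma E\le f(N)$. If $T\le\min\{M,D\}$, then $W(T)=f(T)/(\gamma T)$, so `global` is exactly optimal among deterministic learners.*

*Proof.* The case $N=0$ is trivial. Otherwise, number the corrections $1,\dots,N$ and let $v_j$ be the vector of the expert making correction $j$. Let $\bar v$ and $\bar\Delta$ be the means of the $v_j$ and the $\Delta_j$.

Since $w_G\cdot\Delta_j\le0$ before each update, $\|\sum_j\Delta_j\|^2\le N$. Thus $s=\|\bar\Delta\|\le1/\sqrt N$. Pairwise similarity gives

$$\theta=\frac1N\sum_j\|v_j-\bar v\|^2=1-\|\bar v\|^2\le\delta(1-1/N).$$

By (1) and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\frac{\gamma E}{N}&\le\bar v\cdot\bar\Delta+\frac1N\sum_j(v_j-\bar v)\cdot(\Delta_j-\bar\Delta)\\
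&\le s\sqrt{1-\theta}+\sqrt\theta\sqrt{1-s^2}\\
&=\sin\big(\arcsin s+\arcsin\sqrt\theta\big).
\end{aligned}
$$

At the upper limits of $s$ and $\theta$, the two angles sum to at most $\pi/2$. We may therefore substitute these limits, which gives $f(N)/N$.

For the lower bound, put $b=f(T)/T-\sqrt\delta$. For signs $\sigma_1,\dots,\sigma_T$ and the standard basis vectors $e_j$, let

$$u_i=b\sum_{j=1}^T\sigma_je_j+\sqrt\delta\,\sigma_ie_i\qquad(i\le T).$$

Since $(Tb+\sqrt\delta)^2=\delta+(1-\delta)T$, we have $\|u_i\|^2=Tb^2+2b\sqrt\delta+\delta=1$. Also $\|u_i-u_j\|^2=2\delta$ for $i\ne j$. Expert $i$ poses the query $e_i$, and $u_i\cdot e_i=\sigma_if(T)/T$. □

The bound of Goetschalckx *et al.* [2015] for `global` is $\gamma^{-1}\big(T^{-1/2}+\sqrt{2\delta}\,(M-1)/M\big)$. For large $M$, Theorem 1 lowers the constant term from about $\sqrt{2\delta}$ to $\sqrt\delta$.

### 5.2 Lower Bound

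After $D$ rounds the adversary runs out of orthogonal queries. It can continue with queries that are only nearly orthogonal.

**Theorem 2.** *If $0\le\rho\le1$ and $T\le\min\{M,A(D-1,\rho)\}$, then*

$$W(T)\ge\frac1\gamma\sqrt{\frac{\delta}{1+\rho}}.$$

*Proof.* Take unit vectors $z_1,\dots,z_T$ orthogonal to $e_D$, with $|z_i\cdot z_j|\le\rho$ for $i\neq j$. For $0\le g\le\sqrt{\delta/(1+\rho)}$ and arbitrary signs, define the unit vectors

$$u_i=\sqrt{1-g^2}\,e_D+g\sigma_iz_i.\tag{5}$$

Whatever the signs, $u_i\cdot u_j\ge1-g^2(1+\rho)\ge1-\delta$. Expert $i$ poses the query $z_i$, and $u_i\cdot z_i=g\sigma_i$. Take $g$ as large as allowed. □

### 5.3 General Case

The construction above uses two-solution problems that are fixed in advance. We now show that adaptive problems with arbitrarily many solutions are not much harder.

**Theorem 3.** *Let $0<\epsilon\le1$ and $L=\ln(4/\epsilon)$. For every $0\le\rho<1$, the learner `container`$(\epsilon)$ satisfies*

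$$\gamma E\le\left(\sqrt{\frac{\delta}{1+\rho}}+4\epsilon\right)N+\frac{4A(D,\rho)D^2L^2}{\epsilon}.$$

*Proof.* Round each $u_i$ to a nearest point of $Q$. The rounded vectors have diameter at most $d=\sqrt{2\delta}+2\epsilon$. By Lemma 3 they lie in some $K\in\mathcal K(d,\rho)$, and

$$\tfrac12\operatorname{diam}K\le\frac{d}{\sqrt{2(1+\rho)}}\le\sqrt{\frac\delta{1+\rho}}+\sqrt2\,\epsilon.$$

By (1), each correction therefore satisfies

$$\gamma C_t\le\max_{v\in K}v\cdot\Delta_t+\epsilon\le\Psi_K(\Delta_t)+\sqrt{\frac\delta{1+\rho}}+(1+\sqrt2)\epsilon.$$

Write $A=A(D,\rho)$. Since $\ln(n+1)\le DL$, $A\ge D\ge2$ and $L\ge1$,

$$\ln(1/\pi_K)\le4DL+3AD^2L^2\le4AD^2L^2.$$

All scores lie in $[-2,1]$. Sum over the corrections and apply Lemma 2 with $B=3$. The claim follows because $1+\sqrt2+9/8<4$. □

Together, Theorems 2 and 3 locate the time at which the average cost reaches the level $\gamma^{-1}\sqrt{\delta/(1+\rho)}$, provided that $T\le M$. No deterministic learner can guarantee less up to time $A(D-1,\rho)$. From time $4A(D,\rho)(DL/\epsilon)^2$ on, `container` exceeds this level by at most $5\epsilon/\gamma$.

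In particular, going below $\sqrt\delta/\gamma$ by any fixed factor takes time exponential in $D$. The eventual level for an unlimited population is $\sqrt{\delta/2}/\gamma$, which is half the constant term of the original bound.

## 6 Total Cost Bounds

We now turn to edit costs. Each correction costs at least 1, so a guarantee of less than 1 per correction forces the corrections to stop.

### 6.1 Two Thresholds

**Theorem 4.** *With edit costs, the following hold.*

*(a) Let $\lambda<1$ and $N_0=1+\lfloor(1-\gamma^2)/(\gamma-\sqrt\delta)^2\rfloor$. Then `global` has total cost at most $N_0$, and $V=N_0$ whenever $\min\{M,D\}\ge N_0$.*

*(b) Let $1\le\lambda<2$ and $0<\eta<2-\lambda$. Then*

$$\min\{M,\,A(D-1,\lambda-1)\}\ \le\ V\ \le\ A(D,\lambda-1+\eta)\left(\frac{32D}{\gamma\eta}\ln\frac{128}{\gamma\eta}\right)^2.$$

*(c) Let $\lambda\ge2$. Then $V\ge M$.*

*Proof.* (a) Put $b=\gamma-\sqrt\delta>0$. For an integer $n\ge1$,

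$$\gamma n\le f(n)\iff(bn+\sqrt\delta)^2\le\delta+(1-\delta)n\iff b^2(n-1)\le1-\gamma^2\iff n\le N_0.$$

Theorem 1 gives $\gamma E\le f(N)\le f(E)$, so $E\le N_0$. Its construction with $T=N_0$ has margin $f(T)/T\ge\gamma$, so it forces $N_0$ corrections of cost 1.

(b) For the lower bound, use (5) with $g=\gamma$ and $\rho=\lambda-1$.

For the upper bound, take $\rho=\lambda-1+\eta$ and $\epsilon=\gamma\eta/32$. Since $\lambda+\eta<2$,

$$\sqrt{\frac{\delta}{1+\rho}}=\gamma\sqrt{1-\frac\eta{\lambda+\eta}}\le\gamma\Big(1-\frac\eta4\Big)=\gamma-8\epsilon.$$

Theorem 3 and $N\le E$ give $\gamma E\le(\gamma-4\epsilon)E+4A(D,\rho)D^2L^2/\epsilon$. Hence $E\le A(D,\rho)(DL/\epsilon)^2$ at every horizon.

(c) Use (5) with $g=\gamma$ and $\rho=1$. □

Part (b) identifies the exponential growth rate of the cost. Let $G(\rho)=\limsup_{D}D^{-1}\ln A(D,\rho)$. Fixing $\gamma$, letting $D\to\infty$ and then letting $\eta\to0$, we obtain

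$$\limsup_{D\to\infty}\frac1D\ln\sup_MV(M,D)=G(\lambda-1)$$

whenever $G$ is right-continuous at $\lambda-1$. Since $G$ is monotone, this excludes at most countably many $\lambda\in[1,2)$. By (2), the rate is positive and finite for every $1<\lambda<2$. Finding the optimal exponent of expert effort is thus the same problem as finding the optimal exponent of line packings.

The learners in (a) and (b) ignore identifiers. For $\lambda\ge2$, the two experts $\sqrt{1-\gamma^2}\,e_D\pm\gamma e_1$ force unbounded cost on any such learner by repeatedly posing the query $e_1$. So, with at least two experts, identifiers are needed for finite total cost exactly when $\lambda\ge2$.

### 6.2 Weight-first Learners

Call a learner *weight-first* if it chooses $w_t$ from the past and $a(t)$, before seeing $x_t$, and proposes $\texttt{solve}(x_t,w_t)$. Ties are resolved by the black-box solver, which is part of the instance. Every version of MCL is weight-first. These learners have a threshold of their own.

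**Theorem 5.** *Assume edit costs, and let $r=\sqrt{\delta(1-1/D)}$.*

*(a) If $\lambda<D/(D-1)$, then `global` has total cost at most $(\gamma-r)^{-2}$.*

*(b) If $\lambda>D/(D-1)$, then every deterministic weight-first learner can be forced to pay at least $M$. Every randomized one can be forced to pay at least $M/m$ in expectation, where $m$ depends only on $D$, $\delta$ and $\gamma$.*

*Proof.* (a) Here $r<\gamma$. We repeat Jung's argument. Let $c$ be the point of least norm in the convex hull of the experts. It is nonzero because all pairwise inner products are positive.

Every expert has $u_i\cdot c\ge\|c\|^2$, and $c$ is a convex combination of experts for which equality holds. These lie in a hyperplane, so at most $D$ of them are needed by Carathéodory's theorem. Hence $\|c\|^2\ge1-\delta+\delta/D=1-r^2$, and $\|u_i-c\|^2\le1-\|c\|^2\le r^2$.

Each correction now has $c\cdot\Delta_t\ge\gamma C_t-r\ge(\gamma-r)C_t$. Summing gives $(\gamma-r)E\le\|w_G\|\le\sqrt N\le\sqrt E$.

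(b) Here $r>\gamma$. Take unit vectors $v_1,\dots,v_D$ with pairwise inner products $1-\delta$. Their mean has norm $\sqrt{1-r^2}$, so every unit vector $w$ has $v_j\cdot w\le\sqrt{1-r^2}$ for some $j$.

For this $j$ there is a unit vector $z$ with $w\cdot z<0$ and $v_j\cdot z>\gamma$. If $v_j\cdot w<0$, take $z=v_j$. Otherwise, the component of $v_j$ orthogonal to $w$ has length at least $r$. Normalize it and tilt it slightly towards $-w$.

The condition $w\cdot z<0$ is open in $w$. By compactness, a finite list of $m$ such pairs $(v_j,z)$ contains one that works for every $w\ne0$. Let the solver resolve a tie in the query $z$ in favor of $-Rz$, so that every pair works for $w=0$.

Each expert receives a pair from the list, has preference $v_j$, and poses the query $z$ once. Against a deterministic learner, choose a pair that works for its current weight. Against a randomized learner, choose the pairs independently and uniformly. □

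The separation already occurs where the optimal cost is polynomial. Let $D\ge10$ and $\lambda=1+1/\sqrt{8D}$, which exceeds $D/(D-1)$. Theorem 4(b) with $\eta=1/\sqrt{8D}$ and the Welch bound in (2) give $V=O(D^4\gamma^{-2}\ln^2(D/\gamma))$ for all $M$. In the same setting, `balanced` can be forced to pay $M$.

### 6.3 Cost per Expert

Finally, we ask how much of the Perceptron's cost can be saved when linear growth is unavoidable.

**Theorem 6.** *Assume edit costs, let $\lambda\ge1$, and put $k=\lfloor\lambda\rfloor$.*

*(a) MCL with $\alpha=\sqrt{\delta M}$ and $\beta=1$ has total cost at most $(1+\sqrt{\delta M})^2/\gamma^2=(\lambda+o(1))M$. For `balanced` the bound is $2\lambda M+2/\gamma^2$. If $D>kM$, then $V\ge kM$.*

*(b) For fixed $D$, $\gamma$ and $\delta$, we have $\limsup_{M\to\infty}V/M\le\lambda-1$. If $D\ge2^{k-1}$, then $V\ge(k-1)M$.*

*Proof.* (a) The potential $\beta\|w_G\|^2+\alpha\sum_i\|w_i\|^2$ grows by at most $\alpha+\beta$ per correction. The mean $\bar u$ of the experts satisfies $\sum_i\|u_i-\bar u\|^2\le\delta M$. Hence

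$$\gamma E\le\bar u\cdot w_G+\sum_i(u_i-\bar u)\cdot w_i\le\sqrt{1/\beta+\delta M/\alpha}\,\sqrt{(\alpha+\beta)N}.$$

Both upper bounds follow from $N\le E$.

For the lower bound, take orthonormal vectors $z_{ij}$ orthogonal to $e_D$, and set

$$u_i=\sqrt{1-k\gamma^2}\,e_D+\gamma\sum_{j=1}^k\sigma_{ij}z_{ij}.$$

Distinct experts have inner product $1-k\gamma^2\ge1-\delta$. Expert $i$ poses the $k$ queries $z_{ij}$.

(b) For the lower bound, label the $2^{k-1}-1$ internal nodes $\nu$ of a complete binary tree of depth $k-1$ with orthonormal vectors $z_\nu$ orthogonal to $e_D$. Each expert has a root-to-leaf path, described by signs $\sigma_\nu$, and the vector

$$\sqrt{1-(k-1)\gamma^2}\,e_D+\gamma\sum_{\nu\text{ on the path}}\sigma_\nu z_\nu.$$

Two paths have opposite signs at no more than one common node. All inner products are therefore at least $1-k\gamma^2\ge1-\delta$. Each expert poses the $k-1$ queries on its path, starting from the root.

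For the upper bound we use Algorithm 1 with a different score for each expert's first correction. Fix $0<\epsilon\le1$ and a finite $\epsilon$-net $Q$ of the sphere, and let $\delta'=\delta+2\epsilon$. The hypotheses are the nonempty sets $K\subseteq Q$ whose pairwise inner products are at least $1-\delta'$, with the uniform prior. Define

$$\Phi_K(\Delta)=\max_{c\in\operatorname{conv}K}\big(1-\|c\|^2+4\gamma\,c\cdot\Delta\big)-\delta'-2\gamma^2,$$

and let $c_K(\Delta)$ be the maximizer.

This score is acyclic. Along a cycle, let $c_j$ be the maximizers and $\ell_j=\|c_j-c_{j+1}\|$. We have $c_j\cdot c_{j+1}\ge1-\delta'$ and $\sum_j\|c_j\|^2=\sum_j(c_j\cdot c_{j+1}+\ell_j^2/2)$. By (3), the total score is at most

$$\sum_j\big(-\ell_j^2/2+2\gamma\ell_j-2\gamma^2\big)=-\frac12\sum_j(\ell_j-2\gamma)^2\le0.$$

When expert $i$ is active and has not yet made a correction, hypothesis $K$ proposes $\Phi_K$. At that expert's first correction it sets $w_{K,i}=c_K(\Delta_t)$. In the expert's later rounds it proposes the linear score $2\gamma\,w_{K,i}\cdot\Delta$. After each later correction it replaces $w_{K,i}$ by the projection of $w_{K,i}+\gamma\Delta_t$ onto the unit ball. All these scores lie in $[-9,5]$.

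Let $v_i$ be a point of $Q$ nearest to $u_i$. The set $K=\{v_1,\dots,v_M\}$ is a hypothesis, and every correction by expert $i$ has $v_i\cdot\Delta_t\ge\gamma C_t-\epsilon$. For such a correction, let $\psi_t$ be the value of the score proposed by $K$, and let $w$ and $w^+$ denote $w_{K,i}$ before and after it.

The objective defining $\Phi_K$ is a quadratic with Hessian $-2I$. Its maximum over $\operatorname{conv}K$ therefore exceeds its value at $v_i$ by at least the squared distance from $v_i$ to the maximizer. At the first correction this gives

$$4\gamma\,v_i\cdot\Delta_t+\|v_i-w^+\|^2\le\psi_t+\delta'+2\gamma^2.$$

Since $4C_t-2\ge C_t+1$, it follows that

$$\gamma^2C_t+\|v_i-w^+\|^2\le\psi_t+\delta'-\gamma^2+4\epsilon.\tag{6}$$

At a later correction, expand $\|v_i-w-\gamma\Delta_t\|^2$ and use $2C_t-1\ge C_t$. Projection does not increase the distance to $v_i$, so

$$\gamma^2C_t+\|v_i-w^+\|^2-\|v_i-w\|^2\le\psi_t+2\epsilon.\tag{7}$$

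Sum (6) and (7) over all corrections. The distances telescope for each expert, there are at most $M$ first corrections, and $\delta'\ge\gamma^2$. Lemma 2 with $B=14$ bounds $\sum_t\psi_t$ by $|Q|/\epsilon+25\epsilon N$. Using $N\le E$, we obtain

$$(\gamma^2-29\epsilon)E\le(\delta+2\epsilon-\gamma^2)M+|Q|/\epsilon.$$

For $\epsilon<\gamma^2/29$, divide by $M$ and let $M\to\infty$. Then let $\epsilon\to0$. □

For integer $\lambda$ both parts are tight. If $D>\lambda M$, the optimal deterministic cost per expert tends to $\lambda$, and tuned MCL attains it. In any fixed dimension $D\ge2^{\lambda-1}$, it tends to $\lambda-1$. Having a population that is large compared with the dimension thus saves exactly one edit per expert.

## 7 Conclusions

In this paper, we bounded how far the Perceptron algorithms for multitask coactive learning can be improved. With edit costs and $\lambda<1$, no deterministic learner improves on `global` once $M$ and $D$ are large. For $1\le\lambda<2$, `balanced` is within a factor of four of optimal, up to an additive $2/\gamma^2$, until $M$ reaches $A(D-1,\lambda-1)$. The optimal cost then levels off near the corresponding packing number, while every weight-first learner keeps paying for new experts if $\lambda>D/(D-1)$. For $\lambda\ge2$, every learner keeps paying.

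Several questions remain. The score-based learners enumerate solutions and very large families of sets, so they establish what is possible without being practical. We do not know whether the slack $\eta$ in Theorem 4(b) can be removed. The exact cost per expert for non-integer $\lambda>2$ and the sharp constants for randomized learners are also left open.
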